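# The cost of a large barrier update under exact line search: the exponent 3/4 for steep kernel functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Many kernel functions with a parameter q of order log n give large-update primal-dual interior-point methods that need O(√n log n) Newton steps per barrier update. We determine the true worst case, up to a factor (log log n)², when the step size is found by exact line search. We treat a class of steep kernel functions of quadratic growth, which contains the function of Amini and Haseli and the standard self-regular functions. For a fixed update parameter and a threshold between q and a small multiple of n, every update takes O(√n (log n)^{3/4}) steps. For all large n there is a linear optimization problem whose first update takes Ω(√n (log n)^{3/4}/(log log n)²) steps. So the known bound is not sharp for this algorithm, but it cannot be lowered to O(√n). We also give one parameter-free kernel function that, with exact line search, improves the known large-update bound and attains the small-update bound.

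## 1. Introduction

Consider the linear optimization problem and its dual,

min {cᵀx : Ax = b, x ≥ 0},  max {bᵀy : Aᵀy + s = c, s ≥ 0},  (1.1)

where A ∈ ℝ^{m×n} has rank m. A kernel function is a strictly convex function ψ on (0,∞) with ψ(1) = ψ′(1) = 0 that tends to infinity at both ends. It determines both the search direction and the proximity measure of a primal-dual method. We study kernel functions of the form

ψ(t) = (t² − 1)/2 + ψ_b(t),  φ := −ψ_b′,  (1.2)

where the *barrier force* φ is positive, strictly decreasing and continuously differentiable, and φ(1) = 1.

Small-update methods need O(√n log(n/ε)) iterations. For large updates, Peng, Roos and Terlaky [10] obtained O(√n log n log(n/ε)). Bai, El Ghami and Roos [4] gave a general scheme for deriving such bounds from a default step size. Amini and Haseli [3] applied it to

ψ(t) = (t² − 1)/2 + (exp(q(1/t − 1)) − 1)/q.  (1.3)

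They reached the small-update bound with q = O(1) and the large-update bound with q of order log n, and they called these bounds the best possible. The large-update bound is still the one quoted for kernel functions [6, 7]. Table 1 lists four functions that attain it.

**Table 1.** Kernel functions with large-update bound O(√n log n log(n/ε)) for q = Θ(log n).

| Kernel function | Barrier force φ(t) |
|---|---|
| Self-regular [10] | t^{−q} |
| Self-regular [10] | (t^{−q} + q − 1)/q |
| Integral barrier term, see [3, Table 1] | exp(q(1/t − 1)) |
| Function (1.3) | t^{−2} exp(q(1/t − 1)) |

These analyses cover exact line search only by noting that it does at least as well as the default step. We show that it does better, and we determine by how much. The term *steep of order q* is defined in Section 3. It applies to every function in Table 1 when q = Ω(log n).

**Theorem 1.1.** *Let ψ be steep of order q, and fix the update parameter θ ∈ (0,1). Run the generic algorithm of Section 2 with exact line search and threshold τ.*

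*(a) If q ≤ τ = O(n), every barrier update is followed by O(q^{3/4}√n) inner iterations.*

*(b) If τ ≤ θ²n/100 and q = n^{o(1)}, then for every sufficiently large n there is a problem (1.1), with central starting point x = s = e, whose first barrier update is followed by Ω(q^{3/4}√n/(log q)²) inner iterations.*

The two bounds in [3] use two different values of q. One function can serve for both.

**Theorem 1.2.** *Let ψ be the kernel function (1.2) with φ(t) = exp(exp(1/t) − exp(1)), and use exact line search. For fixed θ and τ = Θ(n), the total number of iterations is*

O(√n (log n)^{3/4} (log log n)^{7/4} log(n/ε)).

*For θ = Θ(1/√n) and fixed τ ≥ 8, it is O(√n log(n/ε)).*

In contrast, Proposition 4.3 shows that the default step cannot give even O(√n log n log(n/ε)) for a fixed kernel function (1.2) with decreasing ψ″ and τ = Θ(n).

Ai and Zhang [1] obtain O(√n log(n/ε)) in a wide neighbourhood with a different algorithm, and our upper bounds do not improve on theirs. Earlier lower bounds include the n^{1/3} bound of Todd and Ye [11] and bounds obtained by bending the central path [2, 5]. Our instance works differently: each line search drives one coordinate into the barrier, and that coordinate then dominates the next direction. We construct the instance while the algorithm runs, in the spirit of the resisting oracles of Nemirovski and Yudin [9].

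Section 2 recalls the algorithm and Section 3 defines the class of kernel functions. The upper bounds are proved in Section 4 and the lower bound in Section 5. Section 6 contains concluding remarks.

## 2. The generic primal-dual interior-point algorithm

We write e for the all-one vector and e_j for a unit vector. Products and quotients of vectors are taken coordinatewise. For a strictly feasible pair and μ > 0, put

v = √(xs/μ),  Ψ(v) = Σψ(v_i),  g = −∇Ψ(v) = φ(v) − v.

With d_x = vΔx/x and d_s = vΔs/s, the search direction is the unique solution of

AΔx = 0,  AᵀΔy + Δs = 0,  d_x + d_s = g.  (2.1)

As in [3, 4], we assume that x = s = e is feasible.

```
x := e;  s := e;  μ := 1;
while nμ ≥ ε do
    μ := (1 − θ)μ;
    while Ψ(v) > τ do
        solve (2.1);
        choose α > 0 minimizing Ψ subject to x + αΔx > 0, s + αΔs > 0;
        (x, y, s) := (x, y, s) + α(Δx, Δy, Δs);
```

**Figure 1.** The generic algorithm with exact line search.

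There are O(θ^{−1} log(n/ε)) barrier updates. Put z = d_x d_s and u = d_x − d_s. After a step α we have

v(α)² = v² + αvg + α²z = (v + αg/2)² − (αu/2)².  (2.2)

Since d_x ⊥ d_s, we have Σz_i = 0. Also z_i ≤ g_i²/4. Hence, as in [8],

Σ z_i⁻ ≤ ‖g‖²/4,  where z_i⁻ = max(−z_i, 0).  (2.3)

Let f(α) = Ψ(v(α)) − Ψ(v). The sum Σv_i(α)² is affine in α. Each v_i(α) is concave, being the geometric mean of two positive affine functions, and ψ_b is strictly convex and decreasing. So f is strictly convex when g ≠ 0, and a feasible α with f′(α) = 0 is the step chosen by the line search.

## 3. A class of steep kernel functions

For every function (1.2) we have ψ″ ≥ 1, and therefore

(t − 1)²/2 ≤ ψ(t) ≤ ψ′(t)²/2.  (3.1)

Define E(t) = −tφ′(t)/φ(t).

**Definition 3.1.** A kernel function (1.2), depending on n, is *steep of order q = q(n)* if there are constants t_* ∈ (0,1/2] and L ≥ 1 such that, for all large n:

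- **(S1)** φ(t_*) ≥ n²;
- **(S2)** E(t) ≤ Lq for t ≥ t_*/4;
- **(S3)** E(t) ≥ q/L whenever t ≥ t_*/4 and φ(t) ≥ 2.

Conditions (S1) and (S2) force q = Ω(log n). For the four rows of Table 1, E(t) equals

q,  qt^{−q}/(t^{−q} + q − 1),  q/t,  q/t + 2.

So all four are steep of order q when q ≥ γ log n, with t_* and L depending only on γ > 0.

Let Ψ₀ denote an upper bound for Ψ just after a barrier update. An update multiplies v by p = (1 − θ)^{−1/2}. We have ψ(pt) ≤ ψ(t) + (p² − 1)t²/2, and Σv_i² ≤ 2n + 4Ψ(v) by (3.1). Thus

Ψ₀ = O(n) for fixed θ and τ = O(n).  (3.2)

Suppose next that ψ″ ≤ C on [1,∞). If pt ≤ 1, then ψ(pt) ≤ ψ(t). Otherwise ψ(pt) ≤ Cp²(t − 1)² + C(p − 1)². So for a fixed kernel function with this property,

Ψ₀ = O(1) for θ = O(1/√n) and τ = O(1).  (3.3)

## 4. Iteration bounds of the algorithm

Let ψ be any kernel function (1.2). Choose ρ ∈ (0,1/2] and κ ≥ 4 such that

ψ(ρ) ≥ Ψ₀,  and  1 + E(t) ≤ κ for all t ≥ (1 − 1/κ)ρ.  (4.1)

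Every iterate then satisfies v ≥ ρe.

For steep kernel functions the default step has order at most 1/(κ‖g‖) once ‖g‖ is large. The next lemma allows steps that are √κ times longer. The reason is that the first-order term in (2.2) moves small coordinates away from the barrier, so only the second-order term needs to be kept small.

**Lemma 4.1.** *If 0 < α ≤ min{1/(8κ), 2ρ/(√κ‖g‖)}, then the step α is feasible and*

f(α) ≤ −(1/4) Σ min{αg_i², v_i|g_i|/κ} + α‖g‖²/(8κ).

*Proof.* We drop the index i. Put λ = αg/v and ζ = α²z⁻/v², and write v(α)² = v²(1 + η). Then η ≥ λ − ζ, and ζ ≤ 1/κ by (2.3).

If v < 1, then λ > 0. If v ≥ 1, then −α ≤ λ ≤ 0. In both cases η ≥ −1/2 and v(α) ≥ (1 − 1/κ)ρ. The same holds for all shorter steps, so α is feasible.

By (4.1), the function h(r) = φ(v√(1+r))/√(1+r) satisfies h′/h ≥ −κ between 0 and η. For either sign of η it follows that

ψ_b(v(α)) − ψ_b(v) = −(v/2)∫₀^η h(r) dr ≤ (vφ(v)/(2κ)) (exp(−κλ + κζ) − 1).

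The quadratic terms of Ψ change by a total of (1/2)Σv²λ. Using φ(v) = v + g, we obtain 2f(α) ≤ Σ(T + U), where

T = (v²/κ)(exp(−κλ) − 1 + κλ) + (vg/κ)(exp(−κλ) − 1),

U = (vφ(v)/κ) exp(−κλ)(exp(κζ) − 1).

If |κλ| ≤ 1, then T ≤ κα²g² − 0.63αg² ≤ −αg²/2. Otherwise κλ > 1, and T ≤ αvg − 0.63vg/κ ≤ −vg/(2κ). So T ≤ −(1/2)min{αg², v|g|/κ}.

For U, we use exp(κζ) − 1 ≤ 2κζ, the identity φ(v)/v = (α + λ)/α, and the inequality r exp(−r) ≤ exp(−1) with r = κ(α + λ). This gives

U ≤ 2αz⁻(α + λ)exp(−κλ) ≤ (2αz⁻/κ) exp(κα − 1) ≤ αz⁻/κ.

Summing and applying (2.3) completes the proof. ∎

**Lemma 4.2.** *Write Ψ = Ψ(v). If Ψ ≥ 8, the line search decreases Ψ by at least ρ‖g‖/(5κ). If Ψ ≥ 16√κ, it decreases Ψ by at least ρ√Ψ/(5κ^{3/4}).*

*Proof.* By (3.1), ‖g‖ ≥ √(2Ψ) ≥ 4. Apply Lemma 4.1 with α = ρ/(κ‖g‖). Every minimum then equals αg_i², so f(α) ≤ −(7/32)α‖g‖². This proves the first claim. It also proves the second when ‖g‖ ≥ κ^{1/4}√Ψ.

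Now suppose that ‖g‖ < κ^{1/4}√Ψ, and take α = ρ/(κ^{3/4}√Ψ). Since Ψ ≥ 16√κ, we have α ≤ ρ/(4κ), and Lemma 4.1 applies.

By (3.1), αg_i² ≥ 2αψ(v_i). The other term of the minimum can be smaller only if v_i < 1. In that case ψ(v_i) ≤ g_i by convexity, so v_i g_i/κ ≥ 4αψ(v_i). Therefore

f(α) ≤ −αΨ/2 + αΨ/(8√κ) ≤ −(7/16)αΨ. ∎

If τ ≥ 16√κ, each inner iteration lowers √Ψ by at least ρ/(10κ^{3/4}). The number of inner iterations per update is then at most

10 κ^{3/4} √Ψ₀ / ρ.  (4.2)

*Proof of Theorem 1.1(a).* Take ρ = t_*/2 and κ = Lq + 1. By (S1), ψ(ρ) ≥ (t_*/2)(n² − 1), so (4.1) holds for large n. Now use (3.2) and (4.2). ∎

*Proof of Theorem 1.2.* Here E(t) = exp(1/t)/t, which is decreasing. We may assume that Ψ₀ exceeds any given constant. Put Λ = log log Ψ₀ and

ρ = 1/(Λ + 2),  κ = 1 + E(1/(Λ + 3)) = O(Λ log Ψ₀).

On [ρ, 1/(Λ+1)] we have φ ≥ Ψ₀², so ψ(ρ) ≥ Ψ₀. Also (1 − 1/κ)ρ ≥ 1/(Λ + 3). Hence (4.1) holds, and (3.2) and (4.2) give the large-update bound.

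For small updates, (3.3) shows that Ψ₀, ρ and κ are constants. The first claim of Lemma 4.2 then gives O(1) inner iterations per update. ∎

To compare with the default step, let r(σ) ∈ (0,1] solve −ψ′(r) = σ, and put H(σ) = ψ″(r(σ)). The default step of [4] is 1/H(2‖g‖).

**Proposition 4.3.** *Let ψ be a kernel function (1.2), independent of n, with ψ″ decreasing. Fix θ and let τ = Θ(n). With the default step, the number of iterations is not O(√n log n log(n/ε)).*

*Proof.* By (3.1), ‖g‖ = Ω(√n) in every inner iteration. Since H is increasing, every step is at most 1/H(γ√n) for some constant γ > 0.

Since g ≥ −v, a step α multiplies xᵀs by at least 1 − α. The duality gap must fall from n to O(ε). So for small ε there are Ω(H(γ√n) log(n/ε)) iterations.

The stated bound would therefore imply H(σ) = O(σ log σ). This is impossible, because r′ = −1/H gives ∫₀^∞ dσ/H(σ) = 1. ∎

## 5. A nearly matching lower bound

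We now prove Theorem 1.1(b). Asymptotic notation refers to n → ∞, with constants depending only on θ, t_* and L. We write X ≍ Y for X = Θ(Y). Put

ℓ = log q,  ω = ℓ/q,  F = √n q^{−100},  n₁ = ⌈n^{0.9}⌉,  n₂ = ⌈n^{0.2}⌉,  n₃ = ⌈q^{30}⌉.

The construction keeps a stock of coordinates at distance about ω from the region where the barrier force is large. Each step pushes one coordinate out of that region, while its second-order term pushes a stock coordinate in. Occasional longer steps renew the stock.

### Step 1. Building the problem from its directions

Suppose that we choose directions (Δx^k, Δs^k), for 0 ≤ k < K, each satisfying d_x + d_s = g at its iterate, with Δx^k ⊥ Δs^{k′} for all k and k′. Let the rows of A be a basis of the span of the Δs^k, and put b = Ae and c = e. Then our directions solve (2.1) for this problem. So it suffices to choose such directions together with steps α_k satisfying f′(α_k) = 0.

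On n − n₁ coordinates, called the *bulk*, we always take d_x = g and d_s = 0. From now on all vectors are restricted to the other n₁ coordinates.

At step k, let P be the span of the vectors (v/x)Δx^{k′} with k′ < k, formed with the current v and x. Define Q likewise from (v/s)Δs^{k′}. Then P ⊥ Q. Put M = (P + Q)^⊥ and R = Π_P − Π_Q, where Π denotes orthogonal projection. We may choose any

u = Rg + h  with h ∈ M and ‖h‖ = ‖Π_M g‖.  (5.1)

Indeed, d_x = Π_P g + (Π_M g + h)/2 and d_s = Π_Q g + (Π_M g − h)/2 then satisfy d_x ⊥ Q, d_s ⊥ P and d_x ⊥ d_s.

Call a set of coordinates a *class* if all earlier directions are constant on it. Every vector in P + Q is constant on a class. Hence every zero-sum vector supported on a class belongs to M.

### Step 2. The step sizes

Let α₀ = n^{−0.44}, and let α_k = √(a_k/n) for k ≥ 1. The sequence a_k is periodic. In one period it:

- starts at a₁ = q^{18};
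- decreases geometrically to ℓ⁴q^{−3/2};
- stays there for ⌈q^{25}⌉ steps;
- increases geometrically back to q^{18}.

Each geometric part has ⌈q^{10}ℓ⌉ steps, so consecutive terms have ratio 1 + O(q^{−10}).

The mean step over a period is of the order of the smallest step, α_min = ℓ²/(q^{3/4}√n). Let K be maximal with Σ_{k<K} α_k ≤ θ/2. Then

K ≍ q^{3/4}√n/ℓ².

On the bulk, v(α)² ≥ (1 − α)v², so v² ≥ 1 + θ/2 throughout these K steps. By (3.1), Ψ ≥ (n − n₁)θ²/50 > τ, and the inner loop does not stop.

Put w_k = 1 if k = 0 or a_k ≥ q^{10}, and w_k = ω otherwise. Define

β₀ = n^{0.01},  β_k = nα_kα_{k−1}/w_{k−1},  χ_k = √w_k/β_k,  σ₀ = 0,  σ_k = β_kχ_{k−1}.

For k ≥ 1 define also

ξ_k = χ_{k−1} + χ_k + 1/(qβ_k) + q^{−3}.

Then β₁ = n^{0.06+o(1)} and σ₁ = n^{0.05+o(1)}. For k ≥ 2 we have β_k ≍ a_k/w_{k−1}, which is Ω(ℓ³/√q) and O(q^{18}). For k ≥ 1, substitution gives two cases:

- If a_k < q^{10}/2, then ξ_k = O(ℓ^{−5/2}) and σ_{k+1} ≍ √ω.
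- Otherwise β_k = Ω(q^{10}), ξ_k = O(q^{−3}) and σ_{k+1} = O(√q).

In both cases

ξ_k = o(1),  σ_{k+1}² = o(β_k),  σ_{k+1}ξ_k = o(q^{−1/2}).  (5.2)

### Step 3. The directions and the induction hypotheses

Initially the n₁ coordinates form one class, the *pool*. At the start of step k ≥ 1 they are divided into:

- the *active* coordinate j_k;
- the *recent* coordinates, namely a set B_{k−1} and, if k ≥ 2, the coordinate j_{k−1};
- the pool and the *stock*, each of which is a class (the stock is empty for k = 1);
- the *retired* coordinates.

At step k we make three selections.

1. Remove a *target* j_{k+1} from the pool if w_k = 1, and from the stock otherwise.
2. Remove two sets B⁺ and B⁻ of size n₂ from the pool, and let B_k be their union.
3. If a_k = q^{18}, remove two further sets S⁺ and S⁻ of size n₃ from the pool. We call such a step a *renewal*.

Let C be what remains of the target's class. Writing 1_C for the indicator vector of C, we use (5.1) with

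h = γ₁(1_{B⁺} − 1_{B⁻}) + γ₂(e_{j_{k+1}} − 1_C/|C|) + γ₃(1_{S⁺} − 1_{S⁻}).  (5.3)

In a renewal, γ₃ is chosen so that φ(v) = F on S⁺ after the step. Otherwise γ₃ = 0. The number γ₂ is chosen in Step 6, within the range α_k|γ₂| = O(√w_k). Finally γ₁ ≥ 0 gives h the required norm.

After the step, the coordinates that were recent retire. In a renewal, S⁻ and the old stock also retire, and S⁺ becomes the stock.

The pool loses n^{0.7+o(1)} coordinates in all, and each stock loses O(q^{25}). So both keep at least half their size. With ν_{k+1} = |C|^{−1/2}, the definitions give

ν_{k+1} ≤ χ_k,  β_{k+1}ν_{k+1} = O(q^{−4}).  (5.4)

We prove by induction that the following hold at the start of step k ≥ 1.

- **(I1)** g_{j_k} ≍ nα_{k−1}/w_{k−1}, that is, α_k g_{j_k} ≍ β_k.
- **(I2)** On the pool and on B_{k−1}, 1 + θ/4 ≤ v² ≤ 1/(1 − θ). On the stock, F/2 ≤ φ(v) ≤ 2F.
- **(I3)** α_k‖g − g_{j_k}e_{j_k}‖ = O(1/q).
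- **(I4)** Both Π_P e_{j_k} and Π_Q e_{j_k} have norm O(χ_{k−1}). For k ≥ 2, their restrictions to the retired coordinates have norm O(χ_{k−1}ξ_{k−1} + ν_k).

These imply v ≥ t_*e, by (S1).

The constants do not accumulate during the induction. Those in (I1) and (I3) are derived afresh at each step, with the earlier constants entering only through o(1) terms. The first constant in (I4) depends only on that in (I1), and the second only on the preceding three.

Fix k, and write α = α_k and v⁺ = v(α). For k ≥ 1, (I3) and (I4) give ‖Π_M g‖ = (1 + o(1))g_{j_k}. The last two terms of (5.3) have norm O(ξ_k)g_{j_k}, because a renewal has αγ₃ = O(1) and β_k = Ω(q^{18}). So γ₁ exists. It also exists for k = 0, where R = 0 and α‖g‖ ≍ β₀ → ∞.

### Step 4. Coordinates other than the target

By (I3), (I4), (5.2) and (5.4),

α‖Rg‖ = O(σ_k + 1/q),  Σ_{i retired} (αu_i)² = o(1/q).  (5.5)

On a class of size N, the entries of αRg are therefore O((σ_k + 1)/√N). We now apply (2.2) to each group.

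*Pool and the sets B_k.* On the pool, the terms (αu_i)² add up to o(1) over all K steps. A coordinate of B_k loses a further O((β_k² + σ_{k+1}² + 1)/n₂) = o(1) before it retires. The first-order term multiplies v² by a factor in [1 − α, 1]. This proves the first part of (I2).

*Stock.* One step changes v² by O(αF + q/n₃) = O(q^{−29}). Over a period this amounts to O(q^{−4}), so φ(v) changes by a factor 1 + o(1), by (S2). In a renewal, the new values of v² on S⁺ and S⁻ differ by O(n^{−0.3}), so φ ≤ 2F on S⁻ as well. This completes (I2).

*Active coordinate.* Let j = j_k. Since |u_j| = o(g_j), we have v_j⁺ ≥ v_j + αg_j/3. In the following step this coordinate loses only o(β_k), by (5.2) and (5.5).

For k = 1 it therefore exceeds 1 after each of these two steps. For k ≥ 2 we have φ(v_j) = O(√n q^{10}) and β_k = Ω(q^{−1/2}). So (S3) shows that after each of the two steps its force is at most

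max{2, φ(v_j) exp(−Ω(√q))} ≤ F.

We record three consequences.

- Every coordinate retires with φ(v) ≤ 2F. At most 2n₃ + 1 coordinates per step retire with φ(v) > 1.
- We have ‖v‖² = O(n₁ + Σβ_k²) = O(n₁). Indeed v⁺ ≤ v + αg/2, and by (I3) only an active coordinate can rise above max{v_i, 2}.
- Provided that the target ends at a value of at least t_*, every coordinate satisfies

  v_i⁺ ≍ v_i + αg_i/2.  (5.6)

  For j_{k−1} this uses σ_k² = o(β_{k−1}) and v_{j_{k−1}}² = Ω(β_{k−1}).

By (5.6), the step is feasible and changes each ratio x_i/s_i by a bounded factor.

### Step 5. The retired coordinates

For a retired coordinate put Y = 1/max{φ(v), 4}, and call ζ = (αu)² its *loss* in the step. We claim that, for some positive constants C₁ and C₂,

Y⁺ ≥ min{1/4, exp(−C₁qζ)(Y + C₂qα)}.  (5.7)

Let ṽ = v + αg/2. If φ(v) ≤ 3 or φ(ṽ) ≤ 3, then φ(v⁺) ≤ 4 by (S2), since α and ζ are o(1/q). Otherwise v < 1 and g ≥ φ(v)/2, and (S3) gives

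1/φ(ṽ) ≥ (1 + αg/(2v))^{q/L}/φ(v) ≥ 1/φ(v) + qα/(4L).

By (S2), passing from ṽ to v⁺ multiplies φ by at most exp(C₁qζ). This proves (5.7).

Consequently, over any run of steps with total loss at most 1/q, the final force satisfies

φ(v) = O(1 + 1/(Y_start + qΣα)),  (5.8)

where the sum is over that run. We split the coordinates that are retired after step k into two groups.

*Total loss since retirement at most 1/q.* Apply (5.8) from the time of retirement. The squared forces of these coordinates sum to

O(n₁ + n₃ Σ_{r≥0} (1/F + qrα_min)^{−2}) = O(nq^{−70}).

*All others.* Let r_i be the largest r such that coordinate i lost at most 1/q in the last r steps. By (5.5), at most r of these coordinates have r_i ≤ r. So the r-th smallest value of r_i is at least r.

The last r steps have total length Ω(min{r, q^{10}}α + rα_min). Also q^{10}α_min ≥ α. By (5.8), the squared forces in this group sum to

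O(n₁ + q^{−2} Σ_{r≥1} (min{r, q^{10}}α + rα_min)^{−2}) = O((qα)^{−2}).

Hence the retired part of φ(v⁺) has norm O(1/(qα)). Together with Step 4 and α_{k+1} ≍ α_k, this proves (I3) at step k + 1 for k ≥ 1. At step 1 there are no retired coordinates, and (I3) follows from α₁√n₁ = o(1/q).

### Step 6. The line search

The bulk contributes −Θ(n) to f′(α). The other coordinates contribute

(1/2)Σv_i g_i − Σφ(v_i⁺)v_i′(α).

The first sum is O(n^{0.96}), by (I1), (I3) and the bound on ‖v‖. In the second, (5.6) gives |v_i′(α)| = O(|g_i| + αu_i²). Leaving out the target, its terms are bounded as follows, uniformly in γ₂.

- Coordinates with φ(v_i⁺) ≤ 2 contribute O(‖g‖₁ + α‖g‖²) = O(n^{0.96}).
- Retired coordinates contribute O((qα)^{−2}) = O(n/√q), by Step 5, (I3) and (5.5).
- The stock, S⁺, S⁻ and j_{k−1} contribute O(n₃Fq/α) = o(n).
- For k ≥ 2, the active coordinate contributes O(F g_{j_k}(1 + β_k)) = o(n). For k = 1 it belongs to the first group.

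Let j be the target, and put Δ = v_j² − (v_j⁺)². Differentiating (2.2), we arrive at

f′(α) = −Θ(n) + φ(v_j⁺)(Δ + αv_j g_j/2)/(αv_j⁺).  (5.9)

Here α|g_j| = o(ω) and α|(Rg)_j| = o(ω).

Increase γ₂ from the value that makes u_j = 0. Stop when φ(v_j⁺) reaches n² for a pool target, or √n q^{100} for a stock target. Throughout this range v_j⁺ ≥ t_* by (S1), and Δ = O(w_k), using (S3) for a stock target. Thus α|γ₂| = O(√w_k), as assumed.

As long as φ(v_j⁺) ≤ √n q^{−50}, the last term of (5.9) is o(n), so f′(α) < 0. On the rest of the range Δ ≍ w_k. For a pool target this follows from (I2), and for a stock target from (S2) and (S3). At the end of the range f′(α) > 0.

By continuity, some γ₂ gives f′(α) = 0. For this value, (5.9) gives φ(v_j⁺) ≍ nα/w_k. So α_k is the exact line-search step, and (I1) holds at step k + 1.

### Step 7. The projections

After the step, the subspaces P and Q become D(P + ℝd_x) and D^{−1}(Q + ℝd_s). Here D is diagonal, and D and D^{−1} are bounded by (5.6). We treat P; the argument for Q is the same. Let j = j_{k+1}.

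For k = 0 we have h ⊥ g, so ‖d_x‖ ≍ β₀/α. Also |(d_x)_j| = O(1/α). This gives (I4) at step 1.

For k ≥ 1, put P′ = DP and p = Dd_x/g_{j_k}. Every unit vector of P′ is D times a vector of P of bounded norm. Hence the projection onto P′ has norm

- O(ν_{k+1}) on e_j, since j belonged to a class of size at least |C|;
- O(χ_{k−1}) on e_{j_k}, by (I4);
- O(√(n₂/n₁)) on unit vectors supported on B_k.

By (5.3), (I3) and (I4), p is within O(ξ_k) of a vector p° that is supported on {j_k} ∪ B_k and has ‖p°‖ ≍ 1. The three bounds above show that p̃ = p − Π_{P′}p is also within O(ξ_k) of p°. Moreover, by (5.4),

|p̃_j| ≤ |p_j| + O(ν_{k+1}) = O(χ_k).

The projection of e_j onto the new subspace is

Π_{P′}e_j + p̃_j p̃/‖p̃‖².

Its norm is O(χ_k), and its part outside {j_k} ∪ B_k has norm O(χ_kξ_k + ν_{k+1}). This is (I4) at step k + 1, and the induction is complete.

By Steps 1 and 2, the algorithm performs at least K ≍ q^{3/4}√n/(log q)² inner iterations after its first update. This proves Theorem 1.1(b). ∎

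## 6. Concluding remarks

For the kernel functions of Table 1 with q = Θ(log n), fixed θ and q ≤ τ ≤ θ²n/100, the worst-case cost of a barrier update under exact line search is √n (log n)^{3/4+o(1)}. The exponent comes from balancing two available decreases of Ψ. Correcting the small coordinates gains about ‖g‖/q, and reducing the large ones gains about n/(√q‖g‖). These are equal when ‖g‖ is about q^{1/4}√n, and the instance of Section 5 keeps the algorithm near that state for most of its steps.

The lower bound is asymptotic, and its instance has real data that depend on ψ and θ. It concerns exact line search and says nothing about other step-size rules. It is proved for one barrier update, and we have not shown that the same cost can recur at every update. We have also not closed the factor (log log n)² between the two bounds, nor proved a lower bound for the kernel function of Theorem 1.2.

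## References

[1] W. Ai and S. Zhang, "An O(√n L) iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP", *SIAM J. Optim.* 16 (2005) 400–417.

[2] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, "Log-barrier interior point methods are not strongly polynomial", *SIAM J. Appl. Algebra Geom.* 2 (2018) 140–178.

[3] K. Amini and A. Haseli, "A new proximity function generating the best known iteration bounds for both large-update and small-update interior-point methods", *ANZIAM J.* 49 (2007) 259–270.

[4] Y. Q. Bai, M. El Ghami and C. Roos, "A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization", *SIAM J. Optim.* 15 (2004) 101–128.

[5] A. Deza, E. Nematollahi and T. Terlaky, "How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds", *Math. Program.* 113 (2008) 1–14.

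[6] S. Guerdouh, W. Chikouche, I. Touil and A. Yassine, "Complexity of primal-dual interior-point algorithm for linear programming based on a new class of kernel functions", *Kybernetika* 59 (2023) 827–860.

[7] S. Jiang, R. Kyng and G. Zöcklein, "Solving linear programs in truly matrix multiplication time", arXiv:2612.24403 (2026).

[8] S. Mizuno, M. J. Todd and Y. Ye, "On adaptive-step primal-dual interior-point algorithms for linear programming", *Math. Oper. Res.* 18 (1993) 964–981.

[9] A. S. Nemirovski and D. B. Yudin, *Problem complexity and method efficiency in optimization* (Wiley, New York, 1983).

[10] J. Peng, C. Roos and T. Terlaky, "Self-regular functions and new search directions for linear and semidefinite optimization", *Math. Program.* 93 (2002) 129–171.

[11] M. J. Todd and Y. Ye, "A lower bound on the number of iterations of long-step primal-dual linear programming algorithms", *Ann. Oper. Res.* 62 (1996) 233–252.
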